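\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathbb X}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathbb J}
\newcommand{\Z}{\mathbf Z}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}

\title[The slowest rate in identifiable SEM]{The slowest rate in identifiable structural equation models for diffusion processes and its consequence for sparse estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study structural equation models for diffusion processes when the parameter is identifiable but the rank condition of Kusano and Uchida is dropped. With $p$ observed variables, and under their conditions on the drifts and the sampling, the quasi-likelihood estimator still converges at the rate $n^{-1/(2\mu)}$ with $\mu\le 2^{Cp^2}$. This is sharp up to the constant in the exponent: for every large $p$ there are models in which no estimator improves, locally uniformly, on the rate with $\mu=2^{cp^2}$. One such model uses equality constraints and is identifiable on its whole parameter cube. Another is a recursive path diagram without equality constraints, identifiable at the parameter values that are compared. In both, a path coefficient of smaller order than this rate cannot be detected by any method of sparse estimation.
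\end{abstract}
\maketitle

\section{Introduction}
We ask how slowly the parameters of an identifiable structural equation model (SEM) for diffusion processes may have to be learned. The setting is that of Kusano and Uchida \cite{KU}. The observable process $\X_t=(\X_{1,t}^\top,\X_{2,t}^\top)^\top$ has dimension $p=p_1+p_2$, where $p_1,p_2\ge1$, and satisfies
\begin{align*}
\X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad \X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=B\eta_t+\Gamma\xi_t+\zeta_t .
\end{align*}
The factors $\xi$ and $\eta$ have dimensions $k_1\le p_1$ and $k_2\le p_2$, and $B$ has zero diagonal. The latent processes $\xi,\delta,\varepsilon,\zeta$ are independent diffusions with unknown drifts and constant diffusion matrices $\Sigma_{\xi\xi},\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon},\Sigma_{\zeta\zeta}$. A \emph{model} fixes some entries of these eight matrices and may declare others equal. The remaining entries form $\theta\in\Theta\subset\mathbb R^q$. With $\Psi=\I-B$, the diffusion matrix $\Sigma(\theta)$ of $\X$ has the blocks
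\begin{align}\label{sigma}
\begin{split}
\Sigma^{11}&=\Lambda_1\Sigma_{\xi\xi}\Lambda_1^\top+\Sigma_{\delta\delta},\qquad
\Sigma^{12}=\Lambda_1\Sigma_{\xi\xi}\Gamma^\top\Psi^{-\top}\Lambda_2^\top,\\
\Sigma^{22}&=\Lambda_2\Psi^{-1}(\Gamma\Sigma_{\xi\xi}\Gamma^\top+\Sigma_{\zeta\zeta})\Psi^{-\top}\Lambda_2^\top+\Sigma_{\varepsilon\varepsilon}.
\end{split}
\end{align}
The data are $\X_{ih_n}$, $i=0,\dots,n$, and $T=nh_n$.

Kusano and Uchida \cite{KU} obtain a $\sqrt n$-consistent estimator, a chi-squared test of fit, and the oracle property for sparse estimation in SEM (SSEM). They assume that $\theta\mapsto\Sigma(\theta)$ is injective and that its Jacobian has full rank at the true value. Consistency needs only the first assumption. We determine how much of the rate survives without the second. The rate remains a power $n^{-1/(2\mu)}$, and for large $p$ the worst exponent satisfies
\begin{align}\label{main}
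2^{cp^2}\le\mu\le2^{Cp^2}
\end{align}
with absolute constants $c,C>0$. In the worst models, telling a small path coefficient $t$ from zero takes of the order of $t^{-2\mu}$ observations. This happens even in a recursive path diagram in which every latent variable has three indicators of its own and both parameter values are identifiable. It cannot happen to the same degree in the exploratory model of \cite[Section 6.2]{KU}, for which we prove $\mu\le2^{O(k\log k)}$ at identifiable interior points, where $k=k_1+k_2$.

Identifiability without the rank condition has a long history. Shapiro and Browne \cite{SB} gave an example in factor analysis; see also Oberski \cite{Ob}. Sargan \cite{Sa} and Rotnitzky et al.\ \cite{Ro} derived slower rates and their limit laws, and Drton \cite{Dr} treated likelihood ratio tests at singularities. Recently, Yang and Wu \cite{YW} related minimax rates to orders of contact, and Ye and Yau \cite{YY} used {\L}ojasiewicz exponents in a matrix factor model. The passage from such an exponent to a rate is therefore not new. Our subject is the size of the exponent.

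On that question, Evans \cite{Ev} exhibited pairs of Gaussian graphical models whose order of contact grows linearly with the number of variables. For general polynomial systems, the chain $x_{j+1}=x_j^d$ has an exponent that is exponential in its length; see Koll\'ar \cite{Ko}. Tun\c{c}el et al.\ \cite{TVX} and D\"orfler et al.\ \cite{Do} encoded polynomial systems in factor decompositions and in path diagrams, respectively, in order to prove computational hardness. An encoding that spends a new random variable on each link of the chain gives at most $\mu=2^{O(p)}$. We know of no earlier superexponential lower bound, and of no earlier sharp one.

To reach \eqref{main}, a constant fraction of all covariances must serve as links of one chain. Two devices achieve this. First, one product of three $M\times M$ matrices computes of the order of $M^2$ cubes, with errors that involve later and hence much smaller variables of the chain. This is inspired by Strassen's degeneration of matrix multiplication to independent products \cite{St}. Second, the entries can be moved to the required places without equality constraints, by a bounded number of Walsh--Hadamard transforms and sign changes. The identities behind this step are familiar from quantum circuits \cite{NC}.

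Our results concern the worst case and its growth in $p$. The constant $c$ is small, and we make no claim about small models or typical parameter values. All limits in $n$ are taken with the model fixed.

Section 2 collects notation, assumptions and quoted results. Sections 3 and 4 state the theorems on estimation and on sparse estimation. Sections 5 and 6 construct the two examples, and Section 7 contains the proofs.

\section{Preliminaries}
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and Frobenius norms, $\theta^{(j)}$ for a coordinate, $\J$ for a square matrix of ones, and $\circ$ for the entrywise product. Set $\bar p=p(p+1)/2$. In the proofs, $C$ may depend on the model unless it is called absolute.

A parameter is \emph{admissible} if $\Psi$ is non-singular, $\Lambda_1$ has full column rank, $\Sigma_{\xi\xi},\Sigma_{\zeta\zeta}\ge0$ and $\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon}>0$. Throughout, $\Theta$ is a convex compact set of admissible parameters. A point $\theta\in\Theta$ is \emph{identifiable} if no other point of $\Theta$ gives the same $\Sigma(\theta)$. A model is \emph{recursive} if the arrows of $B$ form no directed cycle. It is a \emph{path diagram} if it has no equality constraints and all fixed entries are zero, apart from one unit loading for each factor.

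Let
\begin{align*}
\Q=\frac1T\sum_{i=1}^n(\X_{ih_n}-\X_{(i-1)h_n})(\X_{ih_n}-\X_{(i-1)h_n})^\top,\qquad
F(Q,\Sigma)=\log\frac{\det\Sigma}{\det Q}+\tr(\Sigma^{-1}Q)-p .
\end{align*}
The quasi-likelihood estimator $\hat\theta_n$ minimizes $F(\Q,\Sigma(\theta))$ over $\Theta$, and $\mathbb T_n$ is $n$ times the minimum. Their definition for singular $\Q$ is immaterial. The following assumptions are those of \cite{KU}.
\begin{enumerate}
\item[\textbf{[A]}] The four drifts are Lipschitz and $C^4$ with derivatives of polynomial growth. Each moment of the latent processes is bounded in time, and $h_n\to0$. Either $T$ is fixed, or the latent processes are ergodic, $nh_n\to\infty$ and $nh_n^2\to0$.
\item[\textbf{[E1]}] (i) Every point of $\Theta$ is identifiable. (ii) The Jacobian of $\theta\mapsto\vech\Sigma(\theta)$ has rank $q$ at the true value $\theta_0$.
\end{enumerate}
Under [A], Theorems 1 and 5 of \cite{KU} give
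\begin{align}\label{Q}
\Q-\Sigma(\theta_0)=O_p(n^{-1/2}).
\end{align}
If also $\theta_0\in\Int\Theta$ and [E1] holds, Theorems 2, 3, 6 and 7 of \cite{KU} give
\begin{align}\label{regular}
\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\longrightarrow}N_q(0,\mathbf V)\ \text{ with }\mathbf V>0,\qquad \mathbb T_n\stackrel{d}{\longrightarrow}\chi^2_{\bar p-q}.
\end{align}

For lower bounds and for statements that are uniform in $\theta$, we fix the drifts. Let $\PP_\theta$ be the law of the data when all four drifts are $x\mapsto-x$ and all initial values are zero. These processes satisfy the conditions on the processes in [A]. A lower bound for $\PP_\theta$ holds a fortiori when the drifts are unknown.

We also use the following case of the effective {\L}ojasiewicz inequality.
\begin{lemma}[Basu and Mohammad-Nezhad \cite{BM}]\label{loj}
Let $\mathcal A\subset\mathbb R^\nu$ be a compact set defined by finitely many polynomial equations and inequalities of degree at most $d$, where $d\ge2$. Let $f,g$ be polynomials of degree at most $d$ such that $g=0$ at every zero of $f$ in $\mathcal A$. Then $|g|^\mu\le C|f|$ on $\mathcal A$ for some $C$, with $\mu=(8d)^{2(\nu+7)}$.
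\end{lemma}

\section{SEM without the rank condition}
Set $\mu_p=2^{170p^2}$ and $r_n=n^{-1/(2\mu_p)}$. We begin with the upper bound.
\begin{theorem}\label{upper}
(i) Under [A], if $\theta_0\in\Int\Theta$ is identifiable, then $\hat\theta_n-\theta_0=O_p(r_n)$.

(ii) If $\Theta$ is a polytope, [E1](i) holds and the sampling is as in [A], then $\hat\theta_n$ attains the rate $r_n$ uniformly:
\begin{align*}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}\PP_\theta\bigl(|\hat\theta_n-\theta|>Kr_n\bigr)=0 .
\end{align*}
\end{theorem}

An analytic curve $t\mapsto\theta_t\in\Int\Theta$, defined near $t=0$, is called \emph{flat of order $\mu$} if
\begin{enumerate}
\item[(a)] $\theta_t^{(1)}=t$, and this coordinate is a path coefficient;
\item[(b)] every other coordinate either vanishes identically or is non-zero at $t=0$;
\item[(c)] $\|\Sigma(\theta_t)-\Sigma(\theta_0)\|=O(|t|^\mu)$.
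\end{enumerate}
The usual two-point argument turns such a curve into a lower bound.
\begin{proposition}\label{twopoint}
Let $\theta_t$ be flat of order $\mu$. For all $n$, all $h_n>0$ and all small $t$, the total variation distance between $\PP_{\theta_t}$ and $\PP_{\theta_0}$ is at most $C\sqrt n|t|^\mu$. Hence there is $a>0$ such that, with $t_n=an^{-1/(2\mu)}$ and $n$ large, every estimator $\theta_n^*$ satisfies
\begin{align*}
\max_{\theta\in\{\theta_0,\theta_{t_n}\}}\PP_\theta\bigl(|\theta^*_n-\theta|\ge t_n/2\bigr)\ge\frac14 .
\end{align*}
\end{proposition}

The next two theorems are the main results. In both, $c>0$ and $p_*$ are absolute constants.
\begin{theorem}\label{equality}
For every $p\ge p_*$ there is a recursive model with $p$ observed variables, with equality constraints and with all fixed entries equal to $0$ or $1$, and there is a cube $\Theta$, such that [E1](i) holds and $\Theta$ contains a flat curve of order $\mu\ge2^{cp^2}$.
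\end{theorem}

\begin{remark}
Fix a sampling scheme as in [A]. Let $\rho(p)$ be the supremum of those $\rho$ for which the rate $n^{-\rho}$ can be attained uniformly under $\PP_\theta$ in every model with $p$ observed variables that satisfies [E1](i) on a box. Theorems \ref{upper} and \ref{equality} and Proposition \ref{twopoint} give
\begin{align*}
2^{-170p^2}\le2\rho(p)\le2^{-cp^2}\qquad(p\ge p_*).
\end{align*}
\end{remark}

Sparse estimation chooses among zero patterns, so it matters whether equality constraints are needed for such slow rates.
\begin{theorem}\label{diagram}
For every $p\ge p_*$ there are a recursive path diagram with $p$ observed variables, a parameter $\theta_0$ and an odd integer $\mu\ge2^{cp^2}$ with the following properties. Each factor has at least three indicators that load on it alone, and $\Sigma_{\delta\delta}$ and $\Sigma_{\varepsilon\varepsilon}$ are diagonal. All parameters near $\theta_0$ are admissible, and for every $\Theta$ with $\theta_0\in\Int\Theta$:
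\begin{enumerate}
\item[(i)] $\theta_0$ is identifiable and lies at $t=0$ on a flat curve $\theta_t$ of order $\mu$.
\item[(ii)] For small $t\ne0$, $\theta_t$ is identifiable and satisfies the rank condition. The diagram with the arrow $\theta^{(1)}$ deleted satisfies the rank condition at $\theta_0$.
\item[(iii)] Under [A] with true value $\theta_0$, there is $\sigma^2>0$ such that
\begin{align*}
\sqrt n\,\bigl(\hat\theta_n^{(1)}\bigr)^\mu\stackrel{d}{\longrightarrow}N(0,\sigma^2),\qquad \mathbb T_n\stackrel{d}{\longrightarrow}\chi^2_{\bar p-q}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{diagram} does not assert [E1](i) on all of $\Theta$. Part (iii) shows that $\hat\theta_n$ is slow at one fixed identifiable point, for all drifts allowed by [A], while the test of fit behaves as usual. The form of this limit law is the one found by Rotnitzky et al.\ \cite{Ro} for odd orders.
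\end{remark}

\section{SSEM without the rank condition}
Let $\mathcal F(\theta)=\{j:\theta^{(j)}\ne0\}$, and let $\Theta(d)$ consist of those $\theta\in\Theta$ whose non-zero coordinates are at least $d$ in absolute value. The least squares approximation estimator $\tilde\theta_n$ of \cite{KU} minimizes
\begin{align*}
\sum_{j=1}^q\Bigl\{(\theta^{(j)}-\hat\theta_n^{(j)})^2+\omega_j|\theta^{(j)}|\Bigr\},\qquad
\omega_j=\lambda_{1,n}|\hat\theta_n^{(j)}|^{-\gamma}1_{\{|\hat\theta_n^{(j)}|\ge d\}}+\lambda_{2,n}1_{\{|\hat\theta_n^{(j)}|<d\}},
\end{align*}
over $\Theta$, where $\gamma>0$. In \cite{KU}, $d$ is a fixed number below the smallest non-zero coordinate of the true value in absolute value. We ask how fast $d=d_n$ may decrease.

\begin{theorem}\label{select}
Let the sampling be as in [A], and let $d_n/r_n\to\infty$.

(i) Let $\Theta$ be a box on which [E1](i) holds. With $d=d_n$, $\lambda_{1,n}=d_n^{1+\gamma}$ and $\lambda_{2,n}=2d_n$,
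\begin{align*}
\inf_{\theta\in\Theta(2d_n)}\PP_\theta\bigl(\mathcal F(\tilde\theta_n)=\mathcal F(\theta)\bigr)\longrightarrow1 .
\end{align*}

(ii) If $\theta_0\in\Int\Theta$ is identifiable, there are tests of $\PP_{\theta_0}$ against $\{\PP_\theta:|\theta-\theta_0|\ge d_n\}$ whose error probabilities tend to zero uniformly.
\end{theorem}

\begin{theorem}\label{noselect}
In the models of Theorems \ref{equality} and \ref{diagram}, let $0<d_n=o(n^{-1/(2\mu)})$. For large $n$, the points $\theta_0$ and $\theta_{d_n}$ belong to $\Theta(d_n)$, and their supports differ only in the first coordinate. Every rule that selects $\mathcal F(\theta_0)$ with $\PP_{\theta_0}$-probability tending to one omits this coordinate with $\PP_{\theta_{d_n}}$-probability tending to one. For every test, including the penalized test of fit of \cite{KU}, the rejection probabilities at the two points differ by $o(1)$.
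\end{theorem}

Thus the worst detection threshold also has an exponent as in \eqref{main}. Finally, consider the exploratory model of \cite[Section 6.2]{KU} in arbitrary dimensions. There $B=0$, $\Lambda_i=(\I,A_i^\top)^\top$, the matrices $A_1,A_2,\Gamma$ and $\Sigma_{\xi\xi},\Sigma_{\zeta\zeta}>0$ are free, and $\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon}$ are diagonal with free entries.
\begin{proposition}\label{explor}
In the exploratory model, Theorem \ref{upper}(i) and Theorem \ref{select}(ii) hold with $\mu_p$ replaced by $(16k)^{2(k+7)}$, where $k=k_1+k_2$.
\end{proposition}

\section{Example with equality constraints}
\subsection{A chain of cubes}
Let $w$ be a power of two, and set
\begin{align*}
M=16w^2,\qquad N=w^4=M^2/256,\qquad \mu=3^N .
\end{align*}
We index the rows and columns of $M\times M$ matrices by $\{0,\dots,4w-1\}^2$. Let $\mathcal S=\{0,\dots,w-1\}^2$. Take a variable $x_{s,u}$ for each $(s,u)\in\mathcal S^2$, and number these variables $x_1,\dots,x_N$ in the lexicographic order of $(s_1,s_2,u_1,u_2)$. We write $\tau$ both for a pair $(s,u)$ and for its number.

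For $j=1,2,3$, let $Y_j(x)$ have the entry $x_{s,u}$ in row $u+(j-1)s$ and column $u+js$, and zeros elsewhere. Different pairs occupy different positions. Define
\begin{align*}
G_{s,u}(x)=\bigl(Y_1(x)Y_2(x)Y_3(x)\bigr)_{u,\,u+3s}.
\end{align*}
For $\kappa\ne0$, consider the system
\begin{align}\label{chain}
x_{\tau+1}=\kappa G_\tau(x)\qquad(\tau=1,\dots,N-1).
\end{align}
\begin{lemma}\label{core}
(i) The only real solution of \eqref{chain} with $G_N(x)=0$ is $x=0$.

(ii) Near $0$, the solutions of \eqref{chain} form an analytic curve $x(t)$ with $x_1(t)=t$. The function $\psi(t)=\kappa G_N(x(t))$ satisfies $\psi(t)=\psi_0t^\mu(1+O(t))$ with $\psi_0\neq0$.
\end{lemma}

\subsection{Parametric model}
Let $V(x,v)$ be the $M\times M$ matrix whose entry $(u,u+3s)$ is $x_{\tau+1}$ for $\tau=(s,u)<N$ and zero for $\tau=N$. Its other entries are new variables, collected in $v$. Let $e=(0,1,\dots,1)^\top\in\mathbb R^N$, and let $\mathbf 1$ be the vector of ones of the length of $v$.

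Set $p_1=k_1=M$ and $p_2=k_2=7M$, and split $\eta$ into layers $\eta^1,\dots,\eta^7$ of size $M$. With the term $\zeta^j$ omitted from each equation, the structural model is
\begin{align*}
\eta^1&=Y_1(x-e)^\top\xi+Y_1(e)^\top\eta^5,&\eta^5&=\xi,\\
\eta^2&=Y_2(x-e)^\top\eta^1+Y_2(e)^\top\eta^6,&\eta^6&=\eta^1,\\
\eta^3&=Y_3(x-e)^\top\eta^2+Y_3(e)^\top\eta^7+V(x-e,v-\mathbf1)^\top\xi+V(e,\mathbf1)^\top\eta^5,&\eta^7&=\eta^2,\\
\eta^4&=x_1\eta^3 .
\end{align*}
Fix $\Lambda_1$, $\Sigma_{\xi\xi}$, $\Sigma_{\delta\delta}$ and $\Sigma_{\zeta\zeta}$ to be identity matrices. Fix $\Lambda_2$ to be diagonal, with ones on layers 3 and 4 and zeros elsewhere. The other layers are thus phantom variables in the sense of Rindskopf \cite{Ri}. The parameter is
\begin{align*}
\theta=(x-e,\ v-\mathbf 1,\ \vech\Sigma_{\varepsilon\varepsilon}),
\end{align*}
and every path coefficient is $0$, $1$ or a coordinate of $\theta$.

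\subsection{True value}
Let $\theta_0$ correspond to $x=0$, $v=0$ and $\Sigma_{\varepsilon\varepsilon}=\I+\J$. Its only zero coordinate is $\theta^{(1)}=x_1$. Let $\Theta$ be a sufficiently small cube centred at $\theta_0$.

\section{Example without equality constraints}
\subsection{A matrix equation}
Each $x_\tau$ was used several times in Section 5. In a path diagram the copies must be enforced by covariances, using only $O(M)$ random variables in total. Call the following operations on $M\times M$ matrices \emph{elementary}:
\begin{enumerate}
\item[(O1)] $Z\mapsto ZP$ and $Z\mapsto PZ$, for a constant $P$ with entries $0,\pm1$;
\item[(O2)] $Z\mapsto S\circ Z$, for a constant $S$ with entries $\pm1$;
\item[(O3)] $(Z,Z')\mapsto Z+Z'$;
\item[(O4)] $(Z,Z')\mapsto ZZ'+Z\J+\J Z'$.
\end{enumerate}
The linear terms in (O4) will serve to keep the support fixed along the curve. Let $Z_1(x)$ have the entry $x_{s,u}$ in row $s$ and column $u$, and zeros outside $\mathcal S^2$.

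\begin{lemma}\label{program}
There are $\kappa>0$ and a sequence of elementary operations, of length bounded by an absolute constant, that computes from $Z_1(x)$ a matrix with the entry $\kappa G_\tau(x)-x_{\tau+1}$ at each $\tau\in\mathcal S^2$. Here $x_{N+1}=0$.
\end{lemma}

\begin{lemma}\label{riccati}
Let $\kappa$ be as in Lemma \ref{program}. There are $m,m'\le CM$ with $C$ absolute, and a map of $m\times m'$ matrices
\begin{align*}
\mathcal R(\Z)=\Z R_1+R_2\Z+\Z R_3\Z,
\end{align*}
where $R_1,R_2,R_3$ have entries $0,\pm1$. There are also sets of positions $\mathcal E,\mathcal D$ with $|\mathcal E|=|\mathcal D|$, a position $*\in\mathcal D$, and a polynomial map $\Z(x)$ with $\Z(0)=0$ that has $x_1,\dots,x_N$ among its entries and is supported in $\mathcal E$. For every $\Z$ supported in $\mathcal E$, they satisfy:
\begin{enumerate}
\item[(i)] $\mathcal R(\Z)$ vanishes on $\mathcal D\setminus\{*\}$ if and only if $\Z=\Z(x)$ for a solution $x$ of \eqref{chain}. In that case $\mathcal R(\Z)_*=\kappa G_N(x)$.
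\item[(ii)] If $\Z R_1+R_2\Z$ vanishes on $\mathcal D\setminus\{*\}$ and $\Z$ vanishes at the position of $x_1$, then $\Z=0$.
\item[(iii)] $R_3\Z$ vanishes wherever $R_1$ does, and $\Z R_3$ vanishes wherever $R_2$ does.
\end{enumerate}
\end{lemma}

\subsection{Parametric model}
Split $\eta$ into groups $I_1,I_2,L_1,L_2$ of size $m$ and $J_1,J_2,K_1,K_2$ of size $m'$. The only free entries of $B$ are the positions $\mathcal E$ in the blocks $(I_a,K_a)$ and the transposed positions in the blocks $(J_b,L_b)$, for $a,b\in\{1,2\}$. The matrix $\Omega=\Sigma_{\zeta\zeta}$ is symmetric and free, except for the restrictions
\begin{align}\label{zeros}
\Omega_{I_aJ_b}=0\ \text{on }\mathcal E\quad\bigl((a,b)\ne(2,2)\bigr),\qquad \Omega_{I_2J_2}=0\ \text{on }\mathcal D .
\end{align}
There are $4|\mathcal E|$ restrictions and equally many free entries of $B$.

Set $k_1=1$ and $\Gamma=0$. Give $\xi$ and each coordinate of $\eta$ three indicators of its own. The first loading of each factor is fixed to one. Its other loadings, all unique variances and $\Sigma_{\xi\xi}$ are free.

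\subsection{True value}
The free loadings, the unique variances and $\Sigma_{\xi\xi}$ are equal to one. Let $\beta=\theta^{(1)}$ be the entry of the block $(I_1,K_1)$ of $B$ at the position of $x_1$. In $B_0$, this entry is zero and all other free entries are one. The symmetric matrix $\Omega_0$ satisfies \eqref{zeros} and has the following blocks.
\begin{center}
\begin{tabular}{c|ccc}
&$(K_a,J_b)$&$(I_a,L_b)$&$(K_a,L_b)$\\\hline
$(a,b)\neq(2,2)$&$-\I$&$\I$&$0$\\
$(a,b)=(2,2)$&$-R_1$&$-R_2$&$R_3$
\end{tabular}
\end{center}
Its remaining off-diagonal entries are one, and its diagonal entries are $k_2+1$. It is positive definite by diagonal dominance, so all parameters near $\theta_0$ are admissible.

\section{Proofs}
We have $F(Q,\Sigma)=\sum_j(\lambda_j-1-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}Q\Sigma^{-1/2}$. Hence, on each compact set of positive definite matrices,
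\begin{align}\label{quad}
C^{-1}\|Q-\Sigma\|^2\le F(Q,\Sigma)\le C\|Q-\Sigma\|^2 .
\end{align}
Under $\PP_\theta$, the process $\X$ is a linear function of processes with the same linear drift. It therefore has the law of $\Sigma(\theta)^{1/2}\X^\circ$, where $d\X^\circ_t=-\X_t^\circ dt+dW_t$ and $\X_0^\circ=0$. In particular, \eqref{Q} at one parameter value implies
\begin{align}\label{Qunif}
\Q-\Sigma(\theta)=O_p(n^{-1/2})\quad\text{under }\PP_\theta,\text{ uniformly in }\theta\in\Theta .
\end{align}

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
Treat the entries of $\Psi^{-1}$ as additional variables, tied to $\theta$ by the quadratic equations $\Psi\Psi^{-1}=\I$. The number of variables is at most $3p_1^2+p_1p_2+5p_2^2\le5p^2$, and \eqref{sigma} has degree at most 7 in them.

In case (ii), take two copies of these variables. Apply Lemma \ref{loj} over $\Theta\times\Theta$ with $f=\|\Sigma(\theta)-\Sigma(\theta')\|^2$, $g=|\theta-\theta'|^2$, $d=14$ and $\nu\le10p^2$. Since $112^{2(10p^2+7)}\le\mu_p$ for $p\ge2$, and $g$ is bounded, we obtain
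\begin{align}\label{modulus}
|\theta-\theta'|^{\mu_p}\le C\|\Sigma(\theta)-\Sigma(\theta')\|\qquad(\theta,\theta'\in\Theta).
\end{align}
In case (i), fix $\theta'=\theta_0$ and apply the lemma over a small cube centred at $\theta_0$. On the rest of $\Theta$, $f$ is bounded away from zero by compactness. So \eqref{modulus} holds with $\theta'=\theta_0$.

By \eqref{quad} and the definition of $\hat\theta_n$, we have $\|\Sigma(\hat\theta_n)-\Sigma(\theta)\|\le C\|\Q-\Sigma(\theta)\|$ for every $\theta\in\Theta$ for which the right side is sufficiently small. Combine this with \eqref{modulus} and with \eqref{Q} or \eqref{Qunif}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{twopoint}}]
Under $\PP_\theta$, the vectors
\begin{align*}
\bigl\{(1-e^{-2h_n})/2\bigr\}^{-1/2}\bigl(\X_{ih_n}-e^{-h_n}\X_{(i-1)h_n}\bigr)\qquad(i=1,\dots,n)
\end{align*}
are independent $N_p(0,\Sigma(\theta))$, and they determine the data. The Kullback--Leibler divergence of $\PP_{\theta_t}$ from $\PP_{\theta_0}$ is therefore $\frac n2F(\Sigma(\theta_t),\Sigma(\theta_0))\le Cn|t|^{2\mu}$. Pinsker's inequality gives the first claim.

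Choose $a$ so that the distance at $t_n$ is at most $1/2$. The events $\{|\theta_n^*-\theta|<t_n/2\}$, for $\theta=\theta_0$ and $\theta=\theta_{t_n}$, are disjoint. Their probabilities under the respective laws thus sum to at most $3/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{core}}]
Each monomial of $G_{s,u}$ comes from a path from $u$ to $u+3s$ with steps $s',s'',s'''\in\mathcal S$, so that $s'+s''+s'''=3s$. The path with all steps equal to $s$ contributes $x_{s,u}^3$. The lexicographic order on $\mathbb Z^2$ is compatible with addition. Hence every other path has a step greater than $s$, and its monomial contains a variable that comes after $x_{s,u}$. Thus
\begin{align}\label{tri}
G_\tau(x)=x_\tau^3+\sum_{\tau<\sigma\le N}x_\sigma\,g_{\tau\sigma}(x)
\end{align}
with quadratic forms $g_{\tau\sigma}$.

(i) Since $G_N=x_N^3$, we have $x_N=0$. If $x_\sigma=0$ for all $\sigma>\tau$, then \eqref{chain} and \eqref{tri} give $x_\tau=0$.

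(ii) The $G_\tau$ are cubic forms, so the implicit function theorem gives the curve. Write $x_{N+1}(t)=\psi(t)$. We show by downward induction that $x_{\tau+1}(t)=a_\tau(t)x_\tau(t)^3$, where $a_\tau$ is analytic and $a_\tau(0)=\kappa$. This is clear for $\tau=N$. If it holds for all indices greater than $\tau$, then each $x_\sigma(t)$ with $\sigma>\tau$ is an analytic multiple of $x_{\tau+1}(t)$. Since $g_{\tau\sigma}(x(0))=0$, equations \eqref{chain} and \eqref{tri} give
\begin{align*}
x_{\tau+1}(t)\{1-b_\tau(t)\}=\kappa x_\tau(t)^3
\end{align*}
with $b_\tau$ analytic and $b_\tau(0)=0$. This completes the induction. As $x_1(t)=t$, the order of $\psi$ at zero is exactly $3^N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{equality}}]
The maps $Y_j$ and $V$ are linear. Hence the only blocks of $\Sigma^{12}$ that are not identically zero are
\begin{align*}
D=Y_1(x)Y_2(x)Y_3(x)+V(x,v)\qquad\text{and}\qquad x_1D .
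\end{align*}
Among the entries of $D$ are $G_\tau(x)+x_{\tau+1}$ for $\tau<N$, and $G_N(x)$. We use Lemma \ref{core} with $\kappa=-1$.

We first recover $\theta$ from $\Sigma(\theta)$. If $D=0$, then $x=0$ by Lemma \ref{core}(i). If $D\ne0$, the two blocks determine $x_1$. The map $x\mapsto\bigl(x_1,(G_\tau(x)+x_{\tau+1})_{\tau<N}\bigr)$ has identity Jacobian at zero and is thus injective on a small cube. So $x$ is determined in both cases. The remaining entries of $D$ then give $v$, and $\Sigma^{22}$ gives $\Sigma_{\varepsilon\varepsilon}$. This proves [E1](i).

Define $\theta_t$ by taking $x=x(t)$, choosing $v$ so that the remaining entries of $D$ vanish, and choosing $\Sigma_{\varepsilon\varepsilon}$ so that $\Sigma^{22}$ stays constant. This curve is analytic. Every entry of $\Sigma(\theta_t)-\Sigma(\theta_0)$ is $0$, $-\psi(t)$ or $-t\psi(t)$, and all coordinates of $\theta_0$ but the first are non-zero. So the curve is flat of order $\mu$.

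The model has $8M$ observed variables. Given a large $p$, take the largest $w$ with $8M\le p$, and add coordinates with zero loadings to $\X_2$, enlarging $\Sigma_{\varepsilon\varepsilon}$ accordingly. The argument is unchanged. Since $M>p/32$, we have $\mu=3^{M^2/256}\ge2^{cp^2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{program}}]
As $4w$ is a power of two, we may identify an index with its string of binary digits. Let $\oplus$ and $i\cdot j$ denote addition and the scalar product of such strings modulo two. Set $H_{ij}=(-1)^{i\cdot j}$. For any map $g$ of the index set to itself, set $S_{il}=(-1)^{g(i)\cdot l}$. Then
\begin{align*}
\bigl((S\circ(ZH))H\bigr)_{ij}=\sum_{j'}Z_{ij'}\sum_l(-1)^{(g(i)\oplus j'\oplus j)\cdot l}=MZ_{i,\,j\oplus g(i)},
\end{align*}
and in the same way $\bigl(H(S^\top\circ(HZ))\bigr)_{ij}=MZ_{i\oplus g(j),\,j}$.

Write a position as $(i_1,i_2;j_1,j_2)$. Up to the factor $M$, three elementary operations therefore move all entries according to $j_1\leftarrow j_1\oplus i_2$, or according to $i_2\leftarrow i_2\oplus j_1$. The first move, the second and the first again exchange $i_2$ and $j_1$. So nine operations give a map $\Pi$ that multiplies by $M^3$ and moves the entry at $(i_1,i_2;j_1,j_2)$ to $(i_1,j_1;i_2,j_2)$.

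Let $\pi$ be a permutation of $\{0,\dots,4w-1\}^2$. Apply $\Pi$, permute the rows and the columns by $\pi$, and apply $\Pi$ again. Up to a positive factor, this moves the entry at $(i_1,i_2;j_1,j_2)$ to $(i_1',i_2';j_1',j_2')$, where $(i_a',j_a')=\pi(i_a,j_a)$ for $a=1,2$.

For $j=1,2,3$, choose $\pi$ to extend the injective map $(s_a,u_a)\mapsto(u_a+(j-1)s_a,\,u_a+js_a)$ on $\{0,\dots,w-1\}^2$. This turns $Z_1(x)$ into a positive multiple of $Y_j(x)$. An ordinary matrix product is obtained from (O4) by removing the linear terms with (O1) and (O3). So we can compute a positive multiple of $Y_1Y_2Y_3$. Next choose $\pi$ to extend $(u_a,u_a+3s_a)\mapsto(s_a,u_a)$. The result has the entry $\kappa G_\tau(x)$ at each $\tau\in\mathcal S^2$, for some $\kappa>0$.

Let $E$ have a one at $(u^+,u)$ whenever $u^+$ is the successor of $u$ in $\mathcal S$, and zeros elsewhere. Let $E'$ have a single one, in the row of the first and the column of the last element of $\mathcal S$. Then $Z_1E+E^\top Z_1E'$ has the entry $x_{\tau+1}$ at $\tau$. Subtracting it completes the computation.
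\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{riccati}}]
Take the sequence of Lemma \ref{program}. By inserting copies, we may assume that the two inputs of each binary operation are different terms of it. Introduce the following unknown matrices: $Z_1$, supported in $\mathcal S^2$; an $M\times M$ matrix for the result of each operation; and for each binary operation a $2M\times M$ matrix $Z_f$, with upper half $Z_f'$ and lower half $Z_f''$. Let $\Z$ be block diagonal with these blocks, and let $\mathcal E$ be the set of positions of the unknown entries. The block $(c,d)$ of $\mathcal R(\Z)$ is
\begin{align*}
Z_c(R_1)_{cd}+(R_2)_{cd}Z_d+Z_c(R_3)_{cd}Z_d ,
\end{align*}
and the three coefficients can be chosen separately for each $(c,d)$. We encode the operations by requiring the following expressions to vanish.
\begin{itemize}
\item For $Z_d=Z_cP$, put $Z_cP-Z_d$ in block $(c,d)$. For $Z_d=PZ_c$, put $PZ_c-Z_d$ in block $(d,c)$.
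\item For $Z_d=S\circ Z_c$, put $Z_c-Z_d$ in block $(c,d)$ and use only the positions where $S=1$. Put $Z_d+Z_c$ in block $(d,c)$ and use only the positions where $S=-1$.
\item For a binary operation with inputs $Z_c,Z_d$ and result $Z_e$, put $Z_d-Z_f'$ in block $(d,f)$ and $Z_e-Z_f''$ in block $(e,f)$. In block $(c,f)$, put $Z_c+(\I,-\I)Z_f$ for (O3), and $Z_c\J+(\J,-\I)Z_f+Z_c(\I,0)Z_f$ for (O4).
\end{itemize}
Finally, put the last result $Z_o$ itself in block $(o,o)$, and use the positions $\mathcal S^2$. Let $*$ be the position $\tau=N$ there. No block is used twice. Set all other coefficients to zero, and let $\mathcal D$ be the set of used positions.

Each operation adds as many equations as unknowns. The block $Z_1$ has $N$ unknowns and the block $(o,o)$ has $N$ positions. Hence $|\mathcal E|=|\mathcal D|$.

The equations of the operations determine all blocks successively from $Z_1=Z_1(x)$. This defines $\Z(x)$, and (i) follows from Lemma \ref{program}.

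Dropping the quadratic term replaces each operation by its derivative at zero. By the chain rule, $Z_o$ then has the entry $-x_{\tau+1}$ at $\tau$. The assumptions of (ii) thus give $x=0$, and so $\Z=0$.

The matrix $R_3$ is non-zero only in the blocks $(c,f)$ of (O4). There $R_1$ is $\J$, $R_2$ is $(\J,-\I)$ and $\Z R_3$ is $(Z_c,0)$. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{diagram}}]
The model has $3(k_2+1)\le C_0M$ observed variables, with $C_0$ absolute. Given a large $p$, take the largest $w$ with $C_0M\le p$, and give $\xi$ further indicators until there are $p$ observed variables. Then $M>p/(4C_0)$, so $\mu=3^{M^2/256}\ge2^{cp^2}$.

\emph{The measurement part.} Set $\Phi=\Psi^{-1}\Omega\Psi^{-\top}$. Let $\vartheta=\vartheta(\theta)$ consist of $\Phi$, $\Sigma_{\xi\xi}$, the free loadings and the unique variances. Then $\Sigma(\theta)$ depends only on $\vartheta$. By the count after \eqref{zeros}, $\vartheta$ has dimension $q$.

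If a factor has variance $\phi$ and loadings $1,\lambda_2,\lambda_3$, its indicators have the covariances $\lambda_2\phi$, $\lambda_3\phi$ and $\lambda_2\lambda_3\phi$. When these are non-zero, they determine $\phi,\lambda_2,\lambda_3$ rationally. The remaining components of $\vartheta$ can then be read off. So $\vartheta$ is a smooth function of $\Sigma$ near $\Sigma(\theta_0)$. In particular, the factor model with parameter $\vartheta$ and unrestricted $\Phi$ satisfies [E1] on a small cube $\mathcal V$ centred at $\vartheta_0=\vartheta(\theta_0)$.

\emph{The structural part.} As is usual for path diagrams \cite{FDD}, we solve for $\Omega$. Write $B=B_0+\tilde B$. Denote the block $(I_a,K_a)$ of $\tilde B$ by $U_a$, and its block $(J_b,L_b)$ by $W_b^\top$. No variable is both a parent and a child, so $\tilde BB_0=0$ and $\Psi=(\I-\tilde B)\Psi_0$. With $A=\Psi_0\Phi\Psi_0^\top-\Omega_0$, which is an invertible affine function of $\Phi$, we have
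\begin{align}\label{omega}
\Omega=(\I-\tilde B)(\Omega_0+A)(\I-\tilde B)^\top .
\end{align}
Let $E_*$ be the symmetric matrix with ones at the position $*$ of the block $(I_2,J_2)$ and at its mirror image. For $A=-yE_*$, the table in Section 6.3 gives
\begin{align*}
\Omega_{I_aJ_b}&=(\Omega_0)_{I_aJ_b}+U_a-W_b\qquad\bigl((a,b)\neq(2,2)\bigr),\\
\Omega_{I_2J_2}&=(\Omega_0-yE_*)_{I_2J_2}+U_2R_1+R_2W_2+U_2R_3W_2 .
\end{align*}
By Lemma \ref{riccati}(i), the restrictions \eqref{zeros} then hold if and only if
\begin{align}\label{fibre}
U_1=U_2=W_1=W_2=\Z(x),\qquad x\text{ solves \eqref{chain}},\qquad\kappa G_N(x)=y .
\end{align}

\emph{Proof of (i).} If $\Sigma(\theta)=\Sigma(\theta_0)$, then $\vartheta=\vartheta_0$ and $A=0$. Now \eqref{fibre} and Lemma \ref{core}(i) give $\tilde B=0$, so $\theta=\theta_0$.

Define $\theta_t$ by \eqref{omega} and \eqref{fibre} with $x=x(t)$ and $y=\psi(t)$, keeping the loadings, the unique variances and $\Sigma_{\xi\xi}$ fixed. Then $\beta=t$, and $\Sigma(\theta_t)-\Sigma(\theta_0)$ is $\psi(t)$ times a constant matrix. Apart from $\beta$, the coordinates that vanish at $\theta_0$ lie in the tabulated blocks of $\Omega$. Along the curve these blocks are constant, except for
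\begin{align*}
\Omega_{K_2J_2}=-R_1-R_3\Z(x(t)),\qquad\Omega_{I_2L_2}=-R_2-\Z(x(t))R_3 .
\end{align*}
By Lemma \ref{riccati}(iii), their zero entries remain zero. So the curve is flat of order $\mu$.

\emph{Proof of (ii).} By compactness and (i), the set $\{\theta\in\Theta:\Sigma(\theta)=\Sigma(\theta_t)\}$ shrinks to $\theta_0$ as $t\to0$. By \eqref{fibre} and Lemma \ref{core}(ii), for small $t$ it consists of points $\theta_{t'}$ with $t'$ small and $\psi(t')=\psi(t)$. Since $\mu$ is odd, $\psi$ is strictly monotone near zero. Hence $t'=t$.

For general $A$, consider the $4|\mathcal E|-1$ restrictions \eqref{zeros} other than $*$, applied to \eqref{omega}, as equations for the free entries of $\tilde B$ other than $\beta$. This system is square. By Lemma \ref{riccati}(ii), its Jacobian at $(A,\tilde B)=(0,0)$ is non-singular. So it determines these entries locally as analytic functions of $(A,\beta)$. The last restriction becomes one analytic equation $\varphi(A,\beta)=0$, and
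\begin{align}\label{phi}
\varphi(-yE_*,\beta)=\psi(\beta)-y .
\end{align}
A vector in the kernel of the Jacobian of $\Sigma$ at $\theta_t$ has $\dot\vartheta=0$, and hence $\dot A=0$. It is therefore determined linearly by its component $\dot\beta$, and $\psi'(t)\dot\beta=0$. For small $t\neq0$ this forces $\dot\beta=0$. At $t=0$, deleting the arrow does the same. Both rank assertions follow.

\emph{Proof of (iii).} For small $\epsilon>0$, the numbers $\varphi(0,\pm\epsilon)$ have opposite signs. So $\varphi(A,\cdot)$ has a root in $(-\epsilon,\epsilon)$ for all sufficiently small $A$. Hence $\vartheta(\Theta)$ contains a neighbourhood of $\vartheta_0$.

The process $\eta=\Psi_0^{-1}\zeta$ inherits the conditions in [A], so \eqref{regular} applies to the factor model on $\mathcal V$. With probability tending to one, its estimator lies in $\vartheta(\Theta)$. By Theorem \ref{upper}(i), also $\vartheta(\hat\theta_n)\in\mathcal V$ with probability tending to one. On these events $\vartheta(\hat\theta_n)$ minimizes the contrast over $\mathcal V$. Thus \eqref{regular} gives the limit of $\mathbb T_n$. It also shows that $\sqrt n\hat A$ has a non-degenerate centred normal limit, where $(\hat A,\hat\beta)$ belongs to $\hat\theta_n$.

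Let $\ell=\partial_A\varphi(0,0)$, which is a non-zero linear form by \eqref{phi}. We have
\begin{align*}
0=\varphi(\hat A,\hat\beta)=\psi(\hat\beta)+\ell(\hat A)+O\bigl(\|\hat A\|(\|\hat A\|+|\hat\beta|)\bigr).
\end{align*}
As $\hat\beta=o_p(1)$, this yields $\sqrt n\,\psi_0\hat\beta^\mu=-\ell(\sqrt n\hat A)+o_p(1)$, which proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{select}}]
(i) By Theorem \ref{upper}(ii), $|\hat\theta_n-\theta|<d_n$ with probability tending to one uniformly. We argue on this event. On a box the minimization separates: $\tilde\theta_n^{(j)}$ is obtained by soft-thresholding $\hat\theta_n^{(j)}$ at $\omega_j/2$ and projecting onto the $j$-th side of the box.

If $\theta^{(j)}=0$, then $|\hat\theta_n^{(j)}|<d_n=\omega_j/2$ and that side contains zero. So $\tilde\theta_n^{(j)}=0$. If $|\theta^{(j)}|\ge2d_n$, then $|\hat\theta_n^{(j)}|>d_n\ge\omega_j$. The thresholded value is then non-zero with the sign of $\hat\theta_n^{(j)}$, and its projection lies between it and $\hat\theta_n^{(j)}$. So $\tilde\theta_n^{(j)}\ne0$.

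(ii) By \eqref{modulus}, every alternative has $\|\Sigma(\theta)-\Sigma(\theta_0)\|\ge a_n:=d_n^{\mu_p}/C$, and $\sqrt na_n\to\infty$. Reject when $\|\Q-\Sigma(\theta_0)\|>a_n/2$, and use \eqref{Qunif}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{noselect}}]
The assertions on the supports follow from (a) and (b) in the definition of a flat curve. By Proposition \ref{twopoint}, the total variation distance between the two laws tends to zero. This gives the remaining assertions.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{explor}}]
Let $\Phi$ now be the diffusion matrix of $(\xi,\eta)$, with blocks $\Phi_1,\Phi_{12},\Phi_2$, and set $D_i=A_i\Phi_i$. Let $z\in\mathbb R^k$ be the diagonal of $\Phi$. Let $y$ collect the off-diagonal entries of $\Phi$, the entries of $D_1$ and $D_2$, and the diagonal of $\Sigma$. Then $\theta\mapsto(y,z)$ is a diffeomorphism near $\theta_0$, and every component of $y$ is an entry of $\Sigma$. The other entries of $\Sigma$ are entries of
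\begin{align*}
D_i\Phi_i^{-1}D_i^\top,\qquad D_1\Phi_1^{-1}\Phi_{12},\qquad\Phi_{12}\Phi_2^{-1}D_2^\top,\qquad D_1\Phi_1^{-1}\Phi_{12}\Phi_2^{-1}D_2^\top .
\end{align*}
Fix $y=y_0$. Then $\det\Phi_1\det\Phi_2\,\{\Sigma(y_0,z)-\Sigma(\theta_0)\}$ is a polynomial of degree at most $k$ in $z$. By identifiability, $z_0$ is its only zero in a small cube centred at $z_0$. Apply Lemma \ref{loj} to its squared norm and to $|z-z_0|^2$, with $\nu=k$ and $d=2k$. With $\mu=(16k)^{2(k+7)}$, we obtain near $\theta_0$
\begin{align*}
|z-z_0|^\mu\le C\|\Sigma(y_0,z)-\Sigma(\theta_0)\|\le C\|\Sigma(\theta)-\Sigma(\theta_0)\|+C|y-y_0|\le C\|\Sigma(\theta)-\Sigma(\theta_0)\| .
\end{align*}
By compactness, \eqref{modulus} with $\theta'=\theta_0$ therefore holds with this exponent. This is the only property of $\mu_p$ used in the proofs of the two statements.
\end{proof}

\end{document}
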